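# A Sharp Signal-to-Noise Threshold for Damped Anderson Acceleration with High-Dimensional Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Anderson acceleration of depth $m$, with no safeguard and no assumed bound on its coefficients, for smooth contractions evaluated with small random errors of high effective dimension. For a small mixing parameter $\beta$, the iteration is governed by one signal-to-noise ratio $z$ and has a transition at $z_c=3(m+2)/(4m(m+1))$. From a start with fixed $z>z_c$, it does the work of order $1/\beta$ damped Picard steps in $O(\log\log(1/\beta))$ steps. For $z<z_c$ there is an attracting slow regime, whose speed we compute and which is slower than Picard iteration when $m\ge2$. The standard start enters this regime for every $z<z_c$ if $m\le2$, and for $z<1/(120(m+1))$ in general. These results are uniform in the contraction constant and the dimension. If $\beta$ is also small compared with the contraction gap, the iteration stagnates like Picard iteration with mixing parameter $2\beta/(m+2)$. We also prove a loss of acceleration without damping, at depth one, for affine symmetric positive semidefinite problems.

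**Key words.** nonlinear equations, Anderson acceleration, Monte Carlo errors, stagnation

**AMS subject classifications.** 65H10, 65B99, 65C05

## 1. Introduction.

Anderson acceleration [1] solves $u=G(u)$ in $R^N$ by combining recent values of the residual $F(u)=G(u)-u$. We consider the case in which the $k$th evaluation carries an error $\epsilon_k$, as it does when $G$ contains a Monte Carlo simulation. Throughout, the norm is Euclidean, $m\ge1$ is the depth, $n=m+1$, $\beta\in(0,1]$ is the mixing parameter, and $F_k=F(u_k)$.

**Algorithm 1.** Anderson($m$) with errors. Given $u_0$, for $k=0,1,\dots$:

1. Evaluate $\hat F_k=F_k+\epsilon_k$, and let $I_k=\{\max(0,k-m),\dots,k\}$.
2. Choose $\alpha^k$ to minimize $\|\sum_{j\in I_k}\alpha_j^k\hat F_j\|$ subject to $\sum_{j\in I_k}\alpha_j^k=1$.
3. Set $u_{k+1}=\sum_{j\in I_k}\alpha_j^k(u_j+\beta\hat F_j)$.

By Picard iteration we mean $u_{k+1}=u_k+\beta\hat F_k$, with the same $\beta$ unless we say otherwise.

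ASSUMPTION 1.1. *$G$ is differentiable on $R^N$, $\|G'(u)\|\le c<1$, and $G'$ has Lipschitz constant $\gamma$.*

We write $u^*$ for the fixed point, $J(u)=I-G'(u)$, and $\kappa=1/(\beta(1-c))$. Error-free Picard iteration contracts by the factor $1-1/\kappa$.

The closest earlier result is due to Toth, Ellis, Evans, Hamilton, Kelley, Pawlowski, and Slattery [12], who extended [13] to inaccurate evaluations. Suppose that $\sum_j|\alpha_j^k|\le M_\alpha$, the errors are bounded by a small $\sigma$, and $u_0$ is near $u^*$. Their theorem, applied to the damped map, gives
$$\|F_k\|\le\hat c^k\|F_0\|+O\big(M_\alpha\sigma/(1-\hat c)\big),\qquad 1-1/\kappa<\hat c<1 .$$
This does not say whether the method accelerates, and it describes no progress below $\|F_k\|\approx\kappa\sigma$.

Two observations in [12] lie outside that theory. Anderson acceleration needed more accurate evaluations than Picard iteration before it performed well. Yet it did not appear to stagnate at a higher level, and in the Monte Carlo tests it was the steadier method after stagnation. A loss of benefit under noise is also reported in [4]. These observations raise two questions. How accurate must the evaluations be for the method to accelerate? What does it do when they are less accurate than that?

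We answer both for small $\beta$ and for small errors of size $\sigma$ that are spread over many directions (subsection 1.1). Define
$$z(u)=\frac{\beta\langle J(u)F(u),F(u)\rangle}{\sigma^2},\qquad z_k=z(u_k).\tag{1}$$
To leading order, $2\sigma^2z$ is the decrease of $\|F\|^2$ in one Picard step. Set
$$z_c=\frac{3(m+2)}{4m(m+1)},\qquad v(z)=\frac{4}{(m+2)\big(1+\sqrt{1-z/z_c}\big)}\quad(0\le z<z_c).\tag{2}$$

* **Below the threshold** there is an attracting regime in which one Anderson step is worth $v(z_k)$ Picard steps (Theorem 1). Note that $2/(m+2)\le v<4/(m+2)$. The standard start enters this regime if $z_0<\underline z$, where
$$\underline z=z_c\ \text{ for }m=1,2,\qquad \underline z=1/(120n)\ \text{ for }m\ge3.$$
For every $m$ and every $z_0<z_c$, an open set of start-up steps leads to it.
* **Above the threshold**, for $z$ in a bounded range, no such regime exists. Within $\log_2\log(1/\beta)+O(1)$ steps the method achieves a reduction that costs Picard iteration order $1/\beta$ steps (Theorem 2).
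* **After stagnation**, if also $\beta\ll1-c$, the iterates follow Picard iteration with the same errors and mixing parameter $2\beta/(m+2)$ (Theorem 3).

For a residual in the slowest mode, the threshold is $\|F\|=\sigma\sqrt{z_c\kappa}$. Thus for large $\kappa$, acceleration ends long before the residual reaches the size of the errors. Theorem 5 proves a loss of acceleration on the same scale for undamped Anderson(1) on affine symmetric positive semidefinite problems.

For exact evaluations, the link with GMRES [14] and the results of [3, 7] explain acceleration, and [2] derives continuous-time models. For inexact computations, [8, 16] give sufficient conditions under which convergence is retained. The stochastic analyses in [9, 10, 15] concern regularized or safeguarded variants. We know of no earlier threshold, speed formula, or stagnation law for Algorithm 1.

We use two classical ideas. One is to freeze a slow variable over blocks of steps, as in stochastic approximation [5]. The other is the argument that locates the zeros of orthogonal polynomials on the unit circle [11, Chapter XI].

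### 1.1. Classes of errors.

The analysis is deterministic and rests on a near-orthogonality property, imposed up to a horizon $K$.

ASSUMPTION 1.2. *The number $\sigma>0$ satisfies $\gamma\sigma\le\kappa^{-5/2}$. For $0\le k\le K$ and $j\in I_k$,*
$$|\langle\epsilon_j,\epsilon_k\rangle-\sigma^2\delta_{jk}|\le\beta\sigma^2,\qquad|\langle F_j,\epsilon_k\rangle|\le\beta\kappa^{-1/2}\sigma\|F_j\|.\tag{3}$$

The condition on $\gamma\sigma$ is void for affine maps. For a simulation with $N_{MC}$ trials, $\sigma^2$ is proportional to $1/N_{MC}$, so the condition holds for large $N_{MC}$. Theorem 4 derives (3), with high probability, from the next assumption when the *effective dimension* $D$ is large.

ASSUMPTION 1.3. *Conditionally on $\epsilon_0,\dots,\epsilon_{k-1}$, and for every $x\in R^N$,*
$$E\langle x,\epsilon_k\rangle^2\le\sigma^2\|x\|^2/D,\qquad E\big(\|\epsilon_k\|^2-\sigma^2\big)^2\le2\sigma^4/D .$$

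We call the errors *Gaussian* if their conditional laws are $\mathcal N(0,\Sigma_k)$ with $\operatorname{tr}\Sigma_k=\sigma^2$ and $\|\Sigma_k\|\le\sigma^2/D$. Such errors satisfy Assumption 1.3. White noise has $D=N$.

## 2. Theory.

### 2.1. Nearly orthogonal errors.

Assumptions 1.1 and 1.2 hold throughout this subsection, and we consider only steps with index at most $K$. In the lemmas and proofs we rescale $u$ so that $\sigma=1$ and $\gamma\le\kappa^{-5/2}$. Constants, and the meaning of "small $\beta$", depend only on $m$ and the parameters named in the statement at hand. They never depend on $G$, $c$, $N$, or $K$.

Since $\|I-J\|\le c$, we have
$$\|J\|\le2,\quad\langle Jx,x\rangle\ge(1-c)\|x\|^2,\quad J^TJ\preceq J+J^T,\quad JJ^T\preceq J+J^T.\tag{4}$$
Hence, at every point,
$$\|F\|^2\le\kappa z,\quad z\le2\beta\|F\|^2,\quad\|\beta JF\|^2\le2\beta z,\quad\|\beta J^TF\|^2\le2\beta z.\tag{5}$$

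We measure progress with a *clock*
$$T_0=0,\qquad T_{k+1}=1+\sum_{j\in I_k}\alpha_j^kT_j,\qquad d_k=T_k-T_{k-1}.$$
Picard iteration has $d_k=1$. Define $w_k$ by
$$u_k-u_{k-1}=\beta(d_kF_{k-1}+w_k).$$
Time $k$ is *$B$-regular* if $z_j\le B$ for $j\in I_k$, and $|d_j|\le B$ and $\|w_j\|\le B\sigma$ whenever $j-1,j\in I_k$. In particular, time $0$ is $B$-regular if $z_0\le B$.

Algorithm 1 as written uses the *standard start*. A *warm start* prescribes numbers $d_1,\dots,d_m$, sets $u_j=u_{j-1}+\beta d_j\hat F_{j-1}$ and $T_j=T_{j-1}+d_j$ for $1\le j\le m$, and runs Algorithm 1 from $k=m$.

#### 2.1.1. Reduction to a scalar recursion.

Let $\Pi$ subtract from a vector the mean of its entries.

LEMMA 1. *Suppose that $F_j=f+X_j$ with $\|X_j\|\le\eta$ for $j\in I_k$, where $\eta\ge\beta$ is sufficiently small in terms of $m$. Let $h_j=-\langle f,X_j+\epsilon_j\rangle$. Then, with a constant depending only on $m$,*
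$$\alpha_j^k=1/|I_k|+(\Pi h)_j+O\big(\eta(1+\|\Pi h\|)\big).$$

*Proof.* The squared objective is $\|f\|^2-2h^T\alpha+\alpha^T\Gamma\alpha$, where $\Gamma$ is the Gram matrix of the vectors $X_j+\epsilon_j$. By (3), $\Gamma=I+O(\eta)$. The optimality condition is
$$\Pi\alpha=\Pi h-\Pi(\Gamma-I)\alpha.$$
For small $\eta$ it gives $\|\alpha\|\le2(1+\|\Pi h\|)$, and then the claim. ∎

LEMMA 2. *Let $z=z(u)\le B$ and $u'=u+\beta(dF(u)+w)$ with $|d|,\|w\|\le B$. Put $X=F(u')-F(u)$. Then*
$$\|X\|=O(\sqrt{\beta z}+\beta),\qquad\langle F(u),X\rangle=-zd+O(\sqrt{\beta z}+\beta^2),\qquad z(u')=z+O(\beta).$$

*Proof.* Write $F=F(u)$ and $J=J(u)$. By (5), $\|u'-u\|=O(\beta\sqrt\kappa)$, so
$$X=-\beta J(dF+w)+O(\gamma\beta^2\kappa).$$
The first two claims follow from (5) and $\gamma\le\kappa^{-5/2}$. For the third,
$$z(u')-z=\langle\beta(J+J^T)F,X\rangle+\beta\langle JX,X\rangle+O(\beta^2\gamma\kappa^{3/2})=O(\beta).\qquad∎$$

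Let $\bar T_k$ be the mean of $T_j$ over $I_k$, and let $V_k=\sum_{j\in I_k}(T_j-\bar T_k)^2$. The *model* with parameter $z$ is
$$\alpha_j^k=\frac1{|I_k|}+z(T_j-\bar T_k),\qquad T_{k+1}=1+\bar T_k+zV_k.\tag{6}$$
For weights $\alpha^k$ with sum one, put $a_i^k=\sum_{j\in I_k,\,j<i}\alpha_j^k$ for $i\in I_k$. The first of these numbers is zero, and we omit it from sums.

LEMMA 3. *Let $B$ and $L$ be given, let $\beta$ be small, and let Algorithm 1 run from a $B$-regular time $k$. For $k\le l<k+L$:*

* *time $l+1$ is $O(1)$-regular, and $z_{l+1}=z_k+O(\beta)$;*
* *$\alpha^l$ and $d_{l+1}$ are within $O(\sqrt\beta)$ of their values in the model with $z=z_k$, started from $(T_j)_{j\in I_k}$;*
* *the vectors $w_l$ satisfy*
$$w_{l+1}=-\sum_ia_i^lw_i+\sum_j\alpha_j^l\epsilon_j+O(\sqrt\beta).\tag{7}$$

*Proof.* Take $l=k$, $f=F_k$, and $X_j=F_j-f$. Apply Lemma 2 to each step in the window. For $j\in I_k$ this gives
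$$\|X_j\|=O(\sqrt\beta),\qquad\langle f,X_j\rangle=-z_k(T_j-T_k)+O(\sqrt\beta).$$
Also $\langle f,\epsilon_j\rangle=\langle F_j,\epsilon_j\rangle+O(\sqrt\beta)=O(\sqrt\beta)$, by (3) and (5). Lemma 1 now yields (6) with $z=z_k$, up to $O(\sqrt\beta)$.

Summation by parts gives
$$d_{k+1}=1-\sum_ia_i^kd_i,\qquad u_{k+1}-u_k=-\sum_ia_i^k(u_i-u_{i-1})+\beta\sum_j\alpha_j^k\hat F_j .$$
Replacing each $F_j$ by $f+O(\sqrt\beta)$ proves (7). Thus $d_{k+1}$ and $w_{k+1}$ are bounded, and Lemma 2 gives $z_{k+1}=z_k+O(\beta)$.

Repeat this argument $L$ times. The model step is polynomial in the increments, hence Lipschitz on bounded sets, so the accumulated discrepancy is $O(\sqrt\beta)$. ∎

#### 2.1.2. The scalar recursion.

For $k\ge m$, the model is a polynomial map $\Phi_z$ acting on $(d_{k-m+1},\dots,d_k)$. Put $q=m(m+1)(m+2)/12$. The sequence $T_k=vk$ solves (6) for $k\ge m$ exactly when
$$\frac{m+2}2\,v=1+zqv^2.\tag{8}$$
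The discriminant vanishes at $z=z_c$, and $v(z)$ in (2) is the smallest root.

For weights $\alpha$ on a full window, let $A(\alpha)$ be the $m\times m$ companion matrix of the recursion $x_{k+1}=-\sum_ia_ix_i$.

LEMMA 4.

(i) *Let $0\le z<z_c$. At the fixed point $d\equiv v(z)$, both $\Phi_z'$ and $A(\alpha)$ have spectral radius less than one.*

(ii) *Given $\delta,B,S>0$, there is $L$ such that, for $z_c+\delta\le z\le B$, no solution of (6) has $|d_j|\le S$ for $L$ consecutive indices.*

(iii) *If $0\le z<\underline z$, the solution of (6) from $T_0=0$ satisfies $d_k\to v(z)$.*

*Proof of* (i). Consider the weights
$$\alpha_{k+1-l}=\frac1n+s\Big(\frac{m+2}2-l\Big),\qquad1\le l\le n.$$
The model weights at the fixed point have $s=zv$. Differentiating (6) shows that $\Phi_z'$ is the companion matrix for $s=2zv$.

In either case we must show that $P(\zeta)=1+\sum_{l=1}^ma_{k+1-l}\zeta^l$ has no zero in $|\zeta|\le1$. We have
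$$(1-\zeta)P(\zeta)=1-\sum_{l=1}^n\alpha_{k+1-l}\zeta^l,\qquad P(1)=\frac{m+2}2-sq\ge\frac{m+2}2\sqrt{1-z/z_c}>0.$$
Define an inner product on polynomials by
$$[Q,R]=\frac1{2\pi}\int_{|\zeta|=1}|1-\zeta|^2\,Q\overline R\,|d\zeta|+\frac s{P(1)}Q(1)\overline{R(1)}.$$
Multiplication by $\zeta$ is an isometry. For $1\le l\le m$,
$$[P,\zeta^l]=-\alpha_{k+1-l}+\alpha_{k-l}+s=0.$$
If $P(\zeta_0)=0$, write $P=(1-\zeta/\zeta_0)Q$ with $\deg Q<m$. Then $Q=P+\zeta Q/\zeta_0$ is an orthogonal sum. Hence $[Q,Q]=[P,P]+|\zeta_0|^{-2}[Q,Q]$, which forces $|\zeta_0|>1$.

*Proof of* (ii). The model reads $d_{k+1}+(T_k-\bar T_k)=1+zV_k$. The left side is linear in the increments, and $V_k$ is a convex quadratic form in them.

Suppose that $L$ consecutive increments are bounded by $S$, and let $\bar d$ be their mean. Average the equation over the $L-m$ steps that involve only these increments. Each shifted average of the increments equals $\bar d+O(1/L)$. Jensen's inequality gives
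$$\frac{m+2}2\,\bar d\ge1+zq\bar d^{\,2}-O(1/L).$$
But $\min_x\big(1+zqx^2-\frac{m+2}2x\big)=1-z_c/z\ge\delta/B$. This is a contradiction for large $L$.

*Proof of* (iii). For $m=1$ we have $d_1=1$ and $d_{k+1}=1-d_k/2+zd_k^2/2$. If $z<9/8$, this map preserves $[0,4/3]$. Moreover
$$d_{k+1}-v=\tfrac12\big(z(d_k+v)-1\big)(d_k-v),$$
and the factor lies in $[-\frac12,\frac{4z}3-\frac12]\subset(-1,1)$.

For $m=2$ we have $d_1=1$ and $d_2=(1+z)/2$. With $x=d_{k-1}$ and $y=d_k$,
$$d_{k+1}=1-\tfrac13(x+2y)+\tfrac{2z}3(x^2+xy+y^2).$$
For $z<1/2$ this convex function is nonnegative on $[0,1]^2$ and at most one at the corners. Hence all $d_k\in[0,1]$. Next, $d_{k+1}-v=\theta_1(x-v)+\theta_2(y-v)$, where
$$\theta_1=\tfrac z3(2x+y+3v)-\tfrac13,\qquad\theta_2=\tfrac z3(x+2y+3v)-\tfrac23 .$$
Since $\frac12\le v\le1$, we have $z-1\le\theta_1+\theta_2\le4z-1$ and $|\theta_1-\theta_2|\le\frac12$. For $0<z<\frac12$, therefore, $|\theta_1|+|\theta_2|$ stays below a constant less than one. For $z=0$ the map is affine and (i) applies.

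For $m\ge3$ we first consider any solution of $T_{k+1}=\bar T_k+\phi_k$. We claim that, for $k\ge m$,
$$\sqrt{V_{k+n}}\le0.69\sqrt{V_k}+1.69\sqrt n\max_{0\le i\le m}|\phi_{k+i}|.\tag{9}$$
Shift $T$ so that $\bar T_k=0$. For $0\le i\le m$, put $\mu_i=\bar T_{k+i}$ and $g_i=\phi_{k+i}-T_{k-m+i}$. Then $\mu_0=0$ and $\mu_{i+1}-\mu_i=(\mu_i+g_i)/n$. The squared Frobenius norm of the map $g\mapsto\mu$ is
$$\sum_{l=1}^m\frac{n-l}{n^2}\Big(1+\frac1n\Big)^{2(l-1)}\le\int_0^1(1-x)e^{2x}\,dx<1.05^2 .$$
The smallest positive eigenvalue of the Laplacian of a path with $n$ vertices is $4\sin^2(\pi/2n)\ge9/n^2$. Hence $\|\Pi\mu\|\le(\|\mu\|+\|g\|)/3\le0.69\|g\|$. The window at time $k+n$ has entries $\mu_i+\phi_{k+i}$, so (9) follows.

For every $k$ we also have $V_{k+1}\le V_k+\phi_k^2$. Using this for the first $2m$ steps and (9) afterwards gives
$$V_k\le30n\max_{j<k}\phi_j^2.$$
In the model $\phi_k=1+zV_k$. If $z<1/(120n)$, induction gives $\phi_k\le2$ and $V_k\le120n$.

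Finally, apply (9) to $T_k-vk$. Its forcing is $\phi_k'=z(V_k-qv^2)$; denote its centered sum of squares by $V_k'$. Since $qv^2\le4n/3$,
$$|\phi_k'|\le z\big(\sqrt{120n}+\sqrt{4n/3}\big)\sqrt{V_k'} .$$
Therefore
$$\limsup\sqrt{V_k'}\le\sqrt{30n}\,\limsup|\phi_k'|\le67zn\limsup\sqrt{V_k'}.$$
The limits superior are finite and $67zn<1$, so $V_k'\to0$. ∎

#### 2.1.3. Below the threshold.

THEOREM 1. *Let $0<\delta<\underline z$. There are $\beta_0,r,C>0$ and $\rho\in(0,1)$, depending only on $m$ and $\delta$, with the following property. Let Assumptions 1.1 and 1.2 hold and let $\beta\le\beta_0$. Use either*

* *the standard start, with $z_0\le\underline z-\delta$; or*
* *a warm start, with $z_0\le z_c-\delta$ and $|d_j-v(z_0)|\le r$ for $1\le j\le m$.*

*Then, for every $k\le K$ such that $z_0,\dots,z_k\le z_c-\delta$,*
$$|d_{k+1}-v(z_k)|\le C(\sqrt\beta+\rho^k),\tag{10}$$
$$\|u_{k+1}-u_k-\beta d_{k+1}F_k\|\le C\beta\sigma,\tag{11}$$
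$$\big|\,\|F_k\|^2-\|F_{k+1}\|^2-2\sigma^2z_kd_{k+1}\big|\le C\sigma^2(\sqrt{\beta z_k}+\beta^2).\tag{12}$$

*Proof.* The two matrices in Lemma 4(i) depend continuously on $z\in Z=[0,z_c-\delta]$. By compactness and the Cauchy integral formula, there is $L$ for which their $L$th powers have $\infty$-norm at most $1/8$ on all of $Z$.

Choose $r$ so that the following hold whenever $z\in Z$ and $\|d-v(z)\mathbf 1\|_\infty\le2r$:

* $\Phi_z^L$ reduces the distance from $d$ to $v(z)\mathbf 1$ by at least one half;
* the product of the $L$ matrices $A(\alpha)$ along the model orbit of $d$ has $\infty$-norm at most $1/4$.

For $k\ge m$, let $E_k$ and $\omega_k$ be the maxima of $|d_j-v(z_k)|$ and of $\|w_j\|$ over $k-m<j\le k$. Suppose that $E_k\le2r$, $\omega_k\le B$, and $z_j\in Z$ for $j\le k$. Since $v$ is Lipschitz on $[0,z_c-\delta/2]$, Lemma 3 gives
$$E_{k+L}\le\tfrac12E_k+C_B\sqrt\beta,\qquad\omega_{k+L}\le\tfrac14\omega_k+C_1+C_B\sqrt\beta.\tag{13}$$
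Here $C_1$ bounds the response of (7), with the model coefficients, to the errors $\epsilon_j$. It does not depend on $B$. If $B\ge4C_1$ and $\beta$ is then chosen small, the bounds $E\le2r$ and $\omega\le B$ pass from one block to the next.

It remains to start the induction. For a warm start, $w_j=d_j\epsilon_{j-1}$, and Lemma 2 gives $z_j=z_0+O(\beta)$ for $j\le m$. So $E_m\le2r$.

For the standard start, use Lemma 4(iii), continuity in $z$, and compactness of $[0,\underline z-\delta]$. They give $L_0$ such that each model orbit is within $r$ of its fixed point at some time in $[m,L_0]$. By Lemma 3, $E\le2r$ at that time. In both cases $\omega$ is initially bounded in terms of $m$ and $\delta$, and we take $B$ above that bound.

Iterating (13) proves (10) and (11) at the ends of blocks, and Lemma 3 covers the other times. Lemma 2 then gives (12). ∎

By Lemma 2, a Picard step from $u_k$ satisfies (12) with $d_{k+1}=1$. So for $z_k\gg\beta$, after a short transient, the ratio of Anderson's progress to Picard's is close to $v(z_k)$.

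The condition on $z_1,\dots,z_k$ can be guaranteed in advance. Suppose that $2\beta\|F_0\|^2\le(\underline z-2\delta)\sigma^2$ and that $\beta/(1-c)$ is small. Each step changes $\|F_k\|^2$ by $O(\sigma^2)$. After $O(1)$ steps, (10) and (12) allow an increase only if $z_k=O(\beta)$, and then $\|F_k\|^2=O(\sigma^2/(1-c))$. By induction, $z_k\le2\beta\|F_k\|^2/\sigma^2\le z_c-\delta$ for all $k\le K$.

#### 2.1.4. Above the threshold.

THEOREM 2. *Let $\delta,B>0$. There are $\beta_0,b,C>0$, depending only on $m,\delta,B$, with the following property. Let Assumptions 1.1 and 1.2 hold, let $\beta\le\beta_0$, and put $\ell=\log_2\log(1/\beta)+C$. Suppose that Algorithm 1 runs from a $B$-regular time $k\le K-\ell$ with $z_k\ge z_c+\delta$. Then for some $k'$ with $k<k'\le k+\ell$,*
$$\|F_{k'}\|^2\le\|F_k\|^2-\frac{b\sigma^2}\beta\le\Big(1-\frac{b(1-c)}B\Big)\|F_k\|^2.\tag{14}$$
*In particular, this applies at $k=0$ to the standard start with $z_c+\delta\le z_0\le B$.*

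By Lemma 2, a Picard step changes $z$ by $O(\beta)$ and $\|F\|^2$ by $O(\sigma^2)$ while $z$ is bounded. Picard iteration therefore needs at least order $1/\beta$ steps to achieve the first inequality in (14).

*Proof.* We will fix a small $\eta>0$ and a large $S_*\ge1$, depending only on $m$ and $B$. They determine a constant $\Lambda\ge1$ in Step 1. In Steps 2–4, $C$ and $O(\cdot)$ are independent of $\eta$, $S_*$, and $\Lambda$. The symbol $o(1)$ refers to $\beta\to0$ with these three numbers fixed.

*Step 1: escape.* By Lemmas 3 and 4(ii), there is a time $k_1\ge m$, a bounded number of steps after $k$, that is regular with a bounded constant and satisfies
$$|d_{k_1}|\ge S_*,\qquad z:=z_{k_1}\in[z_c,B+1],\qquad\|F_{k_1}\|^2\le\|F_k\|^2+\Lambda.$$
Put $f=F_{k_1}$, $J=J(u_{k_1})$, and $g=\beta Jf$. Shift the clock so that $T_{k_1}=0$. Define $W_j$ and the Taylor remainders $\Delta_j$ by
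$$u_j-u_{k_1}=\beta(T_jf+W_j),\qquad X_j:=F_j-f=-T_jg-\beta JW_j+\Delta_j.\tag{15}$$
Let $S_l=\max_{j\in I_l}|T_j|$. Enlarge $\Lambda$ so that $S_{k_1}\le\Lambda$ and $\|W_j\|\le\Lambda$ on $I_{k_1}$. For small $\beta$, the following then holds at $l=k_1$:
$$S_*\le S_l\le1/\beta,\qquad V_l\ge S_l^2/4,\qquad\|W_j\|\le\Lambda S_l^{5/4}\quad(j\in I_l).\tag{16}$$

*Step 2: repeated squaring.* Assume (16). For $j\in I_l$ and small $\beta$ we have $\|u_j-u_{k_1}\|\le C\sqrt\kappa$. Also $\sqrt\beta\,\Lambda S_l^{1/4}=o(1)$. Thus (5) and (15) give
$$\|\Delta_j\|\le C\kappa^{-3/2},\qquad\|X_j\|\le C\sqrt\beta\,S_l,\qquad\langle f,X_j\rangle=-zT_j+o(1)S_l.\tag{17}$$
In particular $\|F_j\|\le C\sqrt\kappa$, so (3) yields
$$|\langle F_i,\epsilon_j\rangle|\le C\beta\qquad(i,j\in I_l,\ i\le j).\tag{18}$$
It follows that $\langle f,\epsilon_j\rangle=\langle F_j-X_j,\epsilon_j\rangle=o(1)S_l$.

Suppose in addition that $S_l\le\eta\beta^{-1/2}$. Then $\|X_j\|\le C\eta$, and Lemma 1 gives
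$$\alpha_j^l=1/n+z(T_j-\bar T_l)+O(\eta+o(1))S_l.$$
Hence $\|\alpha^l\|_1\le CS_l$ and
$$T_{l+1}=1+\bar T_l+zV_l+O(\eta+o(1))S_l^2 .$$
Let $c_1=z_c/8$. For small $\eta$ and large $S_*$,
$$4S_l\le c_1S_l^2\le T_{l+1}=S_{l+1}\le CS_l^2\le C\eta^2/\beta\le1/\beta.\tag{19}$$
Consequently $V_{l+1}\ge(T_{l+1}-T_l)^2/2\ge S_{l+1}^2/4$. Moreover $W_{l+1}=\sum_j\alpha_j^l(W_j+X_j+\epsilon_j)$, so
$$\|W_{l+1}\|\le C\Lambda S_l^{9/4}\le\Lambda(c_1S_l^2)^{5/4}$$
if $S_*$ is large, independently of $\Lambda$. Thus (16) holds at $l+1$.

Let $p$ be the first index after $k_1$ with $S_p>\eta\beta^{-1/2}$. Since $c_1S_{l+1}\ge(c_1S_l)^2$ and $c_1S_{k_1}\ge4$,
$$p-k_1\le\log_2\log(1/\beta)+C .$$
Estimates (16)–(18) hold at $p$. Since $S_{l+1}\le CS_l^2$ and $S_{k_1}\le\Lambda$, we also have $p-m>k_1$ for small $\beta$, and $S_{p-m}\to\infty$ as $\beta\to0$.

*Step 3: the errors remain nearly orthogonal to the residuals.* We claim that
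$$|\langle F_i,\epsilon_j\rangle|\le C\eta^2\qquad(i,j\in I_p).\tag{20}$$
By (18), only the case $j<i$ needs proof. Fix $j\in I_p$ with $j<p$. Take the inner product of $X_j-X_{j-1}$ with $\epsilon_j$, and use (15)–(18) at $l=j$. Since $T_j-T_{j-1}\ge\frac34S_j$, we obtain, for small $\beta$,
$$|\langle g,\epsilon_j\rangle|\le C\Lambda\beta S_j^{1/4}\le\beta S_j.$$

Algorithm 1 and (15) give the identity
$$F_{l+1}=\sum_i\alpha_i^l(F_i-\beta J\hat F_i)+\Delta_{l+1}-\sum_i\alpha_i^l\Delta_i.\tag{21}$$
For $j\le l<p$ and $i\in I_l$, we have $\beta J\hat F_i=g+O(\beta)$. Let $y_l=\max_{j-m\le i\le l}|\langle F_i,\epsilon_j\rangle|$. Then $y_j\le C\beta$, and (21) gives
$$y_{l+1}\le CS_l(y_l+\beta),\qquad j\le l<p.$$
There are at most $m$ such steps, and $S_l\le S_{l+1}/(c_1S_l)$ by (19). The resulting product telescopes:
$$y_p\le C\beta\prod_{l=j}^{p-1}S_l\le C\beta S_p\le C\eta^2.$$
This proves (20). For small $\eta$, (3) and (20) imply that every coefficient vector $\theta$ on $I_p$ satisfies
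$$\Big\|\sum\theta_iF_i\Big\|^2+\tfrac12\|\theta\|^2\le\Big\|\sum\theta_i\hat F_i\Big\|^2\le\Big\|\sum\theta_iF_i\Big\|^2+\tfrac32\|\theta\|^2.\tag{22}$$

*Step 4: the long step.* Test the minimization at time $p$ with weight $t>0$ at $p$ and weight $1-t$ at $p-1$. By (17) and (19),
$$\|X_{p-1}\|\le C\eta,\qquad|\langle f,X_{p-1}\rangle|\le C\beta^{-1/2},$$
$$\langle f,X_p-X_{p-1}\rangle\le-zS_p/2,\qquad\|X_p-X_{p-1}\|^2\le C\beta S_p^2.$$
Also $\|\theta\|^2\le1+2t^2\le1+2t^2\beta S_p^2/\eta^2$. By (22), the squared objective is at most
$$\|f\|^2-ztS_p+C\beta(tS_p)^2/\eta^2+C\beta^{-1/2}.$$
For the best $t$ and small $\beta$, this is at most $\|f\|^2-2b/\beta$, where $b>0$ depends only on $m$ and $B$.

Put $\bar F=\sum\alpha_i^pF_i$ and $\bar\epsilon=\sum\alpha_i^p\epsilon_i$. The lower bound in (22) gives
$$\|\bar F\|^2+\tfrac12\|\alpha^p\|^2\le\|f\|^2-2b/\beta.\tag{23}$$
In particular $\|\alpha^p\|\le C\sqrt\kappa$. Hence $\|u_{p+1}-u_{k_1}\|\le C\kappa$ and $\|\Delta_{p+1}\|\le C\kappa^{-1/2}$. By (21),
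$$F_{p+1}=(I-\beta J)\bar F-\beta J\bar\epsilon+O(\kappa^{-1/2}).$$
From (4), $(I-\beta J)(I-\beta J)^T+\beta(1-\beta)JJ^T\preceq I$. For small $\beta$ it follows that
$$\|(I-\beta J)\bar F-\beta J\bar\epsilon\|^2\le\|\bar F\|^2+\frac\beta{1-\beta}\|\bar\epsilon\|^2\le\|\bar F\|^2+\tfrac12\|\alpha^p\|^2 .$$
Combining this with (23) and $\|f\|\le C\sqrt\kappa$, we obtain
$$\|F_{p+1}\|^2\le\|F_k\|^2+\Lambda+C-2b/\beta.$$
This proves the first inequality in (14), with $k'=p+1$. The second follows from $\|F_k\|^2\le\kappa B$. ∎

#### 2.1.5. Stagnation.

THEOREM 3. *Assume the hypotheses of Theorem 1, and let $k_0\le K$ satisfy $z_0,\dots,z_{k_0}\le z_c-\delta$. Define*
$$\tilde u_{k_0}=u_{k_0},\qquad\tilde u_{k+1}=\tilde u_k+\beta'\big(F(\tilde u_k)+\epsilon_k\big),\qquad\beta'=\frac{2\beta}{m+2}.$$
*Suppose that $\|F(\tilde u_k)\|\le B\sigma$ for $k_0\le k\le K$. There are $\beta_1,C>0$, depending only on $m,\delta,B$, such that $\beta\le\beta_1(1-c)$ implies*
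$$\|u_k-\tilde u_k\|\le\frac{C\beta\sigma}{1-c},\qquad k_0\le k\le K.\tag{24}$$

*Proof.* Suppose that (24) holds up to time $k$. For small $\beta_1$, it gives $\|F_j\|\le B+1$ for $k_0\le j\le k$. We use the induction hypothesis only through this bound.

By (5), $z_j=O(\beta)$ for these $j$, so Theorem 1 applies through step $k$. By (10), (11), and Lemma 2, the residuals in $I_k$ are bounded, and the iterates in $I_k\cup\{k+1\}$ are within $O(\beta)$ of one another. In Lemma 1, with $f=F_k$, we therefore have $X_j=O(\beta)$ and $h_j=O(\beta)$. For $k\ge m$ it follows that $\alpha_j^k=1/n+O(\beta)$. Since the weights sum to one,
$$u_{k+1}=\frac1n\sum_{j\in I_k}(u_j+\beta\hat F_j)+O(\beta^2).$$

Set
$$U_k=\frac2{n(m+2)}\sum_{i=0}^m(i+1)u_{k-m+i}+\frac{\beta'}n\sum_{i=0}^{m-1}(i+1)\epsilon_{k-m+i}.$$
Then $U_k=u_k+O(\beta)$, and likewise at $k+1$. Furthermore,
$$\begin{aligned}U_{k+1}-U_k&=\frac2{m+2}\Big(u_{k+1}-\frac1n\sum_{j\in I_k}u_j\Big)+\beta'\Big(\epsilon_k-\frac1n\sum_{j\in I_k}\epsilon_j\Big)\\&=\beta'\big(F(U_k)+\epsilon_k\big)+O(\beta^2).\end{aligned}$$
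From time $k_0$ to time $\max(k_0,m)$, both iterations move by $O(\beta)$. The map $u\mapsto u+\beta'F(u)$ has Lipschitz constant $1-\beta'(1-c)$. Summing the geometric series gives $\|U_{k+1}-\tilde u_{k+1}\|=O(\beta/(1-c))$, which closes the induction. ∎

### 2.2. Random errors.

THEOREM 4. *Let Assumptions 1.1 and 1.3 hold, with $\gamma\sigma\le\kappa^{-5/2}$. Then Assumption 1.2 holds, and hence Theorems 1–3 apply, outside an event of probability at most*
$$\frac{3n(K+1)\kappa}{\beta^2D}.$$
*For Gaussian errors, that probability is at most $4n(K+1)\exp\big(-\beta^2D/(16\kappa)\big)$.*

*Proof.* Fix $k$ and condition on the earlier errors, which determine $F_j$ for $j\le k$. Consider the following events, of which there are at most $2n$:

* $\big|\|\epsilon_k\|^2-\sigma^2\big|>\beta\sigma^2$;
* $|\langle\epsilon_j,\epsilon_k\rangle|>\beta\sigma\|\epsilon_j\|/\sqrt2$, for $j\in I_k$ with $j<k$;
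* $|\langle F_j,\epsilon_k\rangle|>\beta\kappa^{-1/2}\sigma\|F_j\|$, for $j\in I_k$.

If none occurs for any $k\le K$, then (3) holds. By Markov's inequality, events of the three types have probability at most $2/(\beta^2D)$, $2/(\beta^2D)$, and $\kappa/(\beta^2D)$. A union bound proves the first claim.

For Gaussian errors, events of the last two types have probability at most $2e^{-\beta^2D/4}$ and $2e^{-\beta^2D/(2\kappa)}$. For the first type we use the inequality [6, Lemma 1]
$$\mathrm{Prob}\Big(\big|\|\epsilon_k\|^2-\operatorname{tr}\Sigma_k\big|\ge2\|\Sigma_k\|_F\sqrt x+2\|\Sigma_k\|x\Big)\le2e^{-x},$$
with $x=\beta^2D/16$ and $\|\Sigma_k\|_F\le\sigma^2/\sqrt D$. A union bound completes the proof. ∎

For Gaussian errors the horizon may thus be exponentially long in $D$. If $\sigma^2=\sigma_1^2/N_{MC}$, the threshold $z=z_c$ corresponds to
$$N_{MC}=\frac{3(m+2)}{4m(m+1)}\cdot\frac{\sigma_1^2}{\beta\langle JF,F\rangle}.$$

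## 3. Examples.

The examples are analytical. In both, $G$ is affine with $G'=M$, we use the standard start, and the errors are independent and Gaussian with a common covariance $\Sigma$.

### 3.1. Iteration counts and the stagnation level.

Fix $m$ and $c$. Let $\beta\to0$ with $K=\lceil\beta^{-2}\rceil$ and $D\ge\beta^{-4}$. The failure probability in Theorem 4 then tends to zero.

First take $M=cI$, so that $z_k=\|F_k\|^2/(\kappa\sigma^2)$. Without errors, Algorithm 1 gives $u_2=u^*$. With errors, fix $0<z'<z_0<\underline z$. While $z_k\ge z'$, the relative error $\sigma/\|F_k\|$ is of order $\kappa^{-1/2}$ and tends to zero. Nevertheless, (10) and (12) give
$$z_{k+1}-z_k=-\frac2\kappa\big(z_kv(z_k)+O(\sqrt\beta+\rho^k)\big).$$
The number of steps needed to reach $z'$ is therefore
$$(1+o(1))\,\frac{(m+2)\kappa}8\int_{z'}^{z_0}\Big(1+\sqrt{1-z/z_c}\Big)\frac{dz}z .$$
Picard iteration needs $(1+o(1))\frac\kappa2\log(z_0/z')$ steps. The limiting ratio lies between $(m+2)/4$ and $(m+2)/2$.

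Now take any $M$ with $\|M\|\le c$, and let $u_0=u^*$. Let $Y$ solve $JY+YJ^T=\Sigma$; taking traces gives $\operatorname{tr}Y\ge\sigma^2/4$. Picard iteration with mixing parameter $t$ has a stationary covariance $Y_t$ that satisfies
$$JY_t+Y_tJ^T=t\Sigma+tJY_tJ^T.$$
The inverse of $Y\mapsto JY+YJ^T$ has norm at most $1/(2(1-c))$ in the trace norm. Hence $\operatorname{tr}Y_t=(1+O(t))\,t\operatorname{tr}Y$. For $t=\beta$ and $t=\beta'$, the mean square error at time $K$ is asymptotic to this value.

Each $F(\tilde u_k)$ is a centered Gaussian vector of total variance $O(\beta\sigma^2)$. So Theorem 3 applies, with $k_0=0$ and $B=1$, on an event $\Omega$ whose probability tends to one. The discrepancy in (24) is $O(\beta\sigma)$, while the fluctuations have order $\sqrt\beta\,\sigma$. Gaussian fourth moments show that $\Omega^c$ carries a vanishing share of $E\|\tilde u_K-u^*\|^2$. Therefore
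$$\frac{E\big(\|u_K-u^*\|^2\,\mathbf 1_\Omega\big)}{E\|u_K^{\rm Picard}-u^*\|^2}\longrightarrow\frac2{m+2}.$$
The averaging that slows the method also makes it stagnate closer to the solution.

### 3.2. Undamped Anderson(1).

The loss of acceleration does not require small $\beta$.

THEOREM 5. *Let $m=1$ and $\beta=1$. Let $M$ be symmetric with spectrum in $[0,c]$, and let $z_0\le1/8$. Given $K$ and $\eta,\omega>0$, there is $D_0$, depending only on these three numbers, with the following property. If $(1-c)D\ge D_0$, then with probability at least $1-\omega$, for all $k\le K$,*
$$\|F_k\|^2\ge\|M^{6(k+1)/7}F_0\|^2-\eta\sigma^2,\qquad\|F_k^{\rm Picard}\|^2\le\|M^kF_0\|^2+(1+\eta)\sigma^2 .$$

*Proof.* Let $\sigma=1$. We may assume that $\eta$ is small. The weight on $u_{k-1}$ at step $k\ge1$ is
$$t_k=\frac12+\frac{\|\hat F_k\|^2-\|\hat F_{k-1}\|^2}{2\|\hat F_k-\hat F_{k-1}\|^2}.\tag{25}$$
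Suppose that $t_1,\dots,t_{k-1}\in[0,1]$. From $F_{l+1}=\sum_j\alpha_j^l(MF_j-J\epsilon_j)$ we obtain, for $l\le k$,
$$F_l=p_l(M)F_0-\sum_{j<l}q_{lj}(M)\epsilon_j,$$
where $p_0=1$, $p_1=\lambda$, and $p_{l+1}=\lambda((1-t_l)p_l+t_lp_{l-1})$.

The coefficients of all these polynomials are bounded in terms of $K$. Induction shows that $p_l$ is a convex combination of monomials with mean exponent $T_l$, and that on $[0,1]$,
$$q_{lj}\ge0,\qquad\sum_jq_{lj}=1-p_l,\qquad\lambda p_{l-1}\le p_l\le p_{l-1}.\tag{26}$$

Each of the variables $\langle M^a\epsilon_i,M^b\epsilon_j\rangle$ and $\langle M^aF_0,M^b\epsilon_j\rangle$, with $a,b,i,j\le K$, has variance at most $2/((1-c)D)$. For large $D_0$, Chebyshev's inequality therefore gives an event of probability at least $1-\omega$ on which
$$\Big|\,\Big\|p(M)F_0+\sum_{j\le K}q_j(M)\epsilon_j\Big\|^2-\|p(M)F_0\|^2-\sum_{j\le K}\operatorname{tr}\big(q_j(M)^2\Sigma\big)\Big|\le\eta.\tag{27}$$
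This holds simultaneously for all polynomials of degree at most $K$ whose coefficients obey a prescribed bound depending on $K$. So it applies to polynomials that depend on the errors.

Up to an error $\eta$, (26) and (27) give
$$1\le\|\hat F_l\|^2-\|p_l(M)F_0\|^2\le2,\qquad\|\hat F_k-\hat F_{k-1}\|^2\ge2.$$
The last bound holds because $\epsilon_k$ and $\epsilon_{k-1}$ enter with the polynomials $1$ and $-(1+q_{k,k-1})$.

By (26), $0\le p_{k-1}^2-p_k^2\le2(1-\lambda)$. Hence
$$0\le\|p_{k-1}(M)F_0\|^2-\|p_k(M)F_0\|^2\le2z_0\le\tfrac14.$$
Substitution in (25) gives $\frac3{16}-O(\eta)\le t_k\le\frac34+O(\eta)$. By induction, $t_k\in[\frac16,1]$ for $1\le k\le K$.

Now $d_1=1$ and $d_{k+1}=1-t_kd_k\in[0,1]$, so $d_{k+1}+d_k/6\le1$. Summing gives $\frac76T_k\le T_{k+1}+T_k/6\le k+1$. By Jensen's inequality,
$$p_k(\lambda)\ge\lambda^{T_k}\ge\lambda^{6(k+1)/7}.$$
With (27), this proves the first claim. The second is the case $t_l=0$ of (26) and (27). ∎

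If $MF_0=cF_0$, the hypothesis allows $\|F_0\|=\sigma/\sqrt{8(1-c)}$, which is far above $\sigma$ when $c$ is near one. The error-free method then terminates in two steps, while the method with errors converges more slowly than Picard iteration.

## 4. Conclusions.

For small mixing parameters and small errors of high effective dimension, Anderson acceleration loses its advantage well before it stagnates. The transition occurs where one Picard step lowers $\|F\|^2$ by about $2z_c\sigma^2$. Above that level the least-squares problem amplifies the information in the residual differences. Below it there is an attracting regime of speed $v(z)$, which ends in uniform averaging over the window.

We have not determined which regime the standard start selects when $m\ge3$ and $\underline z\le z_0\le z_c$. The bounds on $\beta$ are not explicit. Theorem 2 describes one rapid reduction of the residual, and not the steps that follow it. The undamped method with $m\ge2$, errors of low effective dimension, and correlated errors such as those from the inner solves in [12] lie outside our results.
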